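# THE LIPSCHITZ THRESHOLD FOR THE SHIFTED PENALTY METHOD IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The shifted penalty method of Hestenes [5] and Powell [9], also called the method of multipliers, is meant to solve constrained problems without letting the penalty coefficient tend to infinity. Wierzbicki and Kurcyusz [14] studied it for constraints in a Hilbert space. Under mild assumptions they showed that Lagrange multipliers exist for a dense set of right-hand sides. Following Rockafellar [10], they characterized the existence of an exact shift by stability of degree 2. To prove that the iteration finds this shift they assumed much more: that the multiplier is unique and is a Lipschitz function of the right-hand side.

The question is what the method can do without this assumption. Convergence is known for convex problems [11], and locally under second order conditions; see [2], [4], [6], [8]. For sufficiently smooth finite-dimensional problems such conditions hold after almost every perturbation of the right-hand side and of the linear part of the cost [12]. One might therefore expect convergence at least for a dense set of right-hand sides. The published examples of bad behaviour known to us [3], [7], [13] do not exclude this. Each concerns a single right-hand side, and in [13] the cause of divergence is that no exact shift exists.

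The present paper shows that, with infinitely many equality constraints, Lipschitz continuity of the multiplier is a sharp threshold. Fix any weaker concave modulus of continuity, for instance $t\log(e/t)$ near zero. We construct a problem with a surjective linear constraint whose solution and multiplier are unique for every right-hand side, and whose multiplier has this modulus. An exact shift exists for a dense set of right-hand sides. Nevertheless, for **every** right-hand side, **every** constant penalty coefficient and **every** initial multiplier other than the true one, the constraint violation stays bounded away from zero.

This behaviour is generic, in the sense of Baire, in a Banach space of weakly continuous optimal value functions. It also occurs for $C^\infty$ data with a nonlinear constraint. Throughout, as in [14], the penalty functionals are minimized exactly and globally, and the classical multiplier update is used.

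## 2. General optimization problem

Let $E$, $H$ be real Hilbert spaces and $D\subset H$ a closed convex cone. Denote by $x^{D^*}$ the projection of $x$ on the dual cone. For $Q\colon E\to\mathbf R$, $P\colon E\to H$ and $p\in H$ consider the problem

$$(2.1)\qquad \textit{minimize } Q(y)\quad\textit{subject to}\quad p-P(y)\in D .$$

Denote its optimal value by $V(p)$. The *shifted penalty functional* is

$$\Phi(y,\varrho,v)=Q(y)+\tfrac12\varrho\|(P(y)-v)^{D^*}\|^2 .$$

The *shifted penalty method* starts from $\eta_0\in H$ and sets

$$(2.2)\qquad v_k=p-\eta_k/\varrho,\qquad y_k\in\operatorname{argmin}\Phi(\cdot,\varrho,v_k),\qquad \eta_{k+1}=\varrho\,(P(y_k)-v_k)^{D^*}.$$

(2.3) DEFINITION. A *run* for $(V,p,\varrho)$ is a finite or infinite sequence $x_0,x_1,\dots$ in $H$, with multipliers $\eta_0,\eta_1,\dots$, such that $x_k$ minimizes

$$V(x)+\langle\eta_k,x-p\rangle+\tfrac12\varrho\|x-p\|^2$$

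over $H$, and $\eta_{k+1}=\eta_k+\varrho(x_k-p)$.

The following reduction is standard; compare [10], [14].

(2.4) PROPOSITION. *If* (2.2) *holds, then the points $x_k=v_k+(P(y_k)-v_k)^{D^*}$ form a run with multipliers $\eta_k$. For equality constraints, $D=\{0\}$, we have $x_k=P(y_k)$.*

*Proof.* By Moreau's decomposition, $v+(P(y)-v)^{D^*}$ is the point of $P(y)+D$ nearest to $v$. Hence $(y_k,x_k)$ minimizes $Q(y)+\frac12\varrho\|x-v_k\|^2$ subject to $x-P(y)\in D$. Minimizing first over $y$ shows that $x_k$ minimizes $V(x)+\frac12\varrho\|x-v_k\|^2$. Finally, $\eta_{k+1}=\varrho(x_k-v_k)=\eta_k+\varrho(x_k-p)$. ∎

If $V$ is differentiable, write $\eta(p)=-\nabla V(p)$. Every run then satisfies

$$(2.5)\qquad \eta_{k+1}=-\nabla V(x_k)\quad(k\ge0),\qquad \varrho(x_k-p)=\nabla V(x_{k-1})-\nabla V(x_k)\quad(k\ge1).$$

In particular, $x_0=p$ is possible only if $\eta_0=\eta(p)$.

## 3. Convergence and divergence of the shifted penalty method

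From now on $H$ is separable and infinite-dimensional, and we identify it with $\ell_2$. The coordinates of $x$ are $x^1,x^2,\dots$, and $\Pi_m$ is the projection on the first $m$ of them.

Let $\omega\colon(0,\infty)\to(0,\infty)$ be concave and nondecreasing. As $t\to0$, the ratio $\omega(t)/t$ either stays bounded or tends to infinity. Put

$$\|V\|_\omega=\sup|V|+\sup\|\nabla V\|+\sup_{x\ne x'}\frac{\|\nabla V(x)-\nabla V(x')\|}{\omega(\|x-x'\|)} .$$

Call a functional *elementary* if it depends on finitely many coordinates, is of class $C^\infty$, and is bounded together with its first two derivatives. Let $\mathscr V_\omega$ be the closure of the elementary functionals in this norm.

This is a Banach space of bounded, weakly continuous $C^1$ functionals. For $V\in\mathscr V_\omega$ the minima in (2.3) are attained, so every finite run can be continued indefinitely.

(3.1) THEOREM. (i) *Suppose that $\omega(t)/t$ is bounded. Then for each $V\in\mathscr V_\omega$ and all sufficiently large $\varrho$, every infinite run, for every $p$, satisfies $x_k\to p$ and $\eta_k\to\eta(p)$ at a geometric rate.*

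(ii) *Suppose that $\omega(t)/t$ is unbounded. Then all $V$ in a residual subset of $\mathscr V_\omega$ have the following property. For every $p\in H$, every $\varrho>0$ and every infinite run with $x_0\ne p$, there is an $m$ such that*

$$\inf_{k\ge0}\|\Pi_m(x_k-p)\|>0 .$$

*This applies to every run with $\eta_0\ne\eta(p)$. Moreover, $\eta(p)\neq0$ for all $p$, so it always applies to the usual start $\eta_0=0$.*

Part (i) is a global form of Theorem (5.3) of [14]. If $\nabla V$ has Lipschitz constant $L$, then (2.5) gives

$$\|\eta_{k+1}-\eta(p)\|\le L\|x_k-p\|=\frac L\varrho\|\eta_{k+1}-\eta_k\|.$$

For $\varrho>2L$ the error therefore contracts by the factor $L/(\varrho-L)$. Part (ii) is proved in Sections 4 and 5. In terms of problem (2.1) it reads as follows.

(3.2) COROLLARY. *Let $P\colon E\to H$ be a bounded linear surjection, let $D=\{0\}$, and let $\omega(t)/t$ be unbounded. There is a weakly lower semicontinuous $C^1$ functional $Q$, bounded below, such that:*

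(i) *for every $p$, problem* (2.1) *has a unique solution and a unique Lagrange multiplier $\eta(p)$, and $\|\eta(p)-\eta(p')\|\le\omega(\|p-p'\|)$ for $p\neq p'$;*

(ii) *every functional $\Phi(\cdot,\varrho,v)$, $\varrho>0$, attains its minimum, and for a dense set of $p$ the solution minimizes $\Phi(\cdot,\varrho,p-\eta(p)/\varrho)$ for all large $\varrho$;*

(iii) *for every $p$, every $\varrho>0$, every $\eta_0\ne\eta(p)$ and every choice of minimizers in* (2.2), *we have $\inf_k\|Py_k-p\|>0$, no weak cluster point of $\{y_k\}$ is feasible, and $\{\eta_k\}$ does not converge weakly.*

*Proof.* Take $V$ from (3.1 ii) with $\|V\|_\omega\le1$ and put

$$Q(y)=V(Py)+\tfrac12\operatorname{dist}\bigl(y,(\ker P)^\perp\bigr)^2 .$$

The optimal value is $V$, and the solution is the unique feasible point in $(\ker P)^\perp$. Since $P^*$ is injective, its only multiplier is $-\nabla V(p)$. This gives (i). The minima of $\Phi$ are attained because those in (2.3) are.

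Given $p_0$, let $p$ minimize $V+\frac12r\|\cdot-p_0\|^2$. Then $\|p-p_0\|\le1/r$ and

$$(3.3)\qquad V(x)\ge V(p)-\langle\eta(p),x-p\rangle-\tfrac12r\|x-p\|^2\quad\forall x\in H .$$

This is stability of degree 2, and it gives (ii) for $\varrho\ge r$. Part (iii) follows from (2.4), (3.1 ii) and the identity $\eta_{k+1}-\eta_k=\varrho(Py_k-p)$. ∎

The proof of (3.1 ii) adds small terms to a given elementary functional, mostly in coordinates on which it does not depend. When a run crosses a prescribed hyperplane, these terms start a small oscillation in two of the new coordinates. The main difficulty is to make the oscillation persist for every right-hand side and under all later perturbations. We deal with this first.

## 4. A trap in the plane

Subtracting a small quadratic from $V$ has the same effect as slightly lengthening the multiplier step. The lemma is stated in the latter form. Write $f=(\frac12,\frac12)$.

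(4.1) LEMMA. *Let $0<\beta\le\frac1{100}$ and $\gamma=1+2\beta$. There are $\varepsilon\in(0,\frac12)$ and a $4\mathbf Z^2$-periodic $C^\infty$ function $U\colon\mathbf R^2\to[-1,1]$ with the following property. Let $\zeta,w_k,\xi_k\in\mathbf R^2$, $0\le k\le N$, satisfy*

$$|w_0-\zeta-\gamma f|\le\varepsilon,\qquad w_{k+1}=w_k-\gamma(\xi_k-\zeta)\quad(k<N).$$

*Suppose that each $\xi_k$ minimizes*

$$U(\xi)+\tfrac12|\xi-w_k|^2+r_k(\xi)$$

*over a set containing the disc $|\xi-\zeta|\le3$, where $|r_k(\xi)|\le\varepsilon(1+|\xi-\zeta|^2)$ on that set. Then $|\xi_k-\zeta|\ge\varepsilon$ for all $k$.*

*Proof.* Let $\delta>0$ be sufficiently small in terms of $\beta$, and put $\varepsilon=\delta^3$. The constants in $O(\cdot)$ are absolute.

*Construction.* Put $\sigma(j)=(-1)^{\lfloor j/2\rfloor}$, so that $\sigma(j+1)+\sigma(j-1)=0$. The *axis* of a site $n\in\mathbf Z^2$ is $a=1$ if $n^1+n^2$ is even, and $a=2$ otherwise. Attach to $n$ the two points

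$$s=n+he_a,\qquad h=\delta\bigl(10\sigma(n^a)+\tau\bigr),\qquad\tau\in\{1,-3\},$$

where $e_a$ is the unit vector of its axis. We call $h$ the *offset* of $s$. Let $S$ be the set of all these points. Give $s$ the weight $U_s=h(\beta-\frac12)-\frac12h^2$. Then

$$(4.2)\qquad U_s+\tfrac12|s-w|^2=\tfrac12|n-w|^2-h\bigl(w^a-n^a+\tfrac12-\beta\bigr).$$

Take a smooth $\varphi\colon\mathbf R^2\to[0,1]$ supported in the unit disc, with $\varphi(0)=1$, and put

$$U(\xi)=1-\sum_{s\in S}(1-U_s)\,\varphi\bigl((\xi-s)/\varepsilon\bigr).$$

Thus $U(s)=U_s$, we have $U\ge U_s$ within distance $\varepsilon$ of $s$, and $U=1$ outside these discs.

*The minimizers.* Suppose that $|w_k-\zeta|_\infty\le1$, as is true for $k=0$. Compare $\xi_k$ with a point attached to a site nearest to $w_k$. This gives

$$U(\xi_k)+\tfrac12|\xi_k-w_k|^2\le\tfrac14+O(\delta)+\varepsilon|\xi_k-\zeta|^2 .$$

Since $U\ge-O(\delta)$, it follows that $|\xi_k-w_k|\le1$ and $U(\xi_k)<1$. Hence $\xi_k$ is within $\varepsilon$ of a point $s_k\in S$, attached to a site $n_k$.

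Up to an error $O(\delta^3)$, the point $s_k$ minimizes (4.2), with $w=w_k$, among the points of $S$ in the disc $|\xi-\zeta|\le3$. Comparison with a nearest site gives

$$(4.3)\qquad |w_k-n_k|_\infty\le\tfrac12+O(\delta).$$

Comparison with the other point attached to $n_k$ gives, for the axis $a$ of $n_k$,

$$(4.4)\qquad \tau=1\ \text{ if }\ w_k^a-n_k^a+\tfrac12-\beta\ge\delta,\qquad \tau=-3\ \text{ if }\ w_k^a-n_k^a+\tfrac12-\beta\le-\delta .$$

Also $w_{k+1}-\zeta=(w_k-\xi_k)-2\beta(\xi_k-\zeta)$, so $|w_{k+1}-\zeta|_\infty\le1$. These statements therefore hold for all $k$.

If $\operatorname{dist}(\zeta,S)\ge2\varepsilon$, the lemma follows. Otherwise $\zeta$ is within $2\varepsilon$ of a point attached to a site $m$, with offset $h_*$. Call the axis of $m$ *vertical* and the other axis *horizontal*. In horizontal and vertical components write

$$w_k-m=(u_k,u'_k),\qquad n_k-m=(i_k,j_k).$$

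Here $i_k,j_k\in\{-1,0,1\}$, and $\zeta-m=(0,h_*)+O(\delta^3)$.

Put $\Delta_l=u_{2l}-\frac12-\beta$. We shall prove by induction that

$$(4.5)\qquad|\Delta_l|\le\beta/2 .$$

By (4.3), this gives $i_{2l}=1$. Then $u_{2l+1}=-\frac12-\beta+\Delta_l+O(\delta)$, and so $i_{2l+1}=-1$. Thus (4.5) implies $|\xi_k-\zeta|\ge\frac12$ for all $k$.

We have $\Delta_0=O(\delta^3)$. Assume (4.5) for $l\le L$, where $2L+2\le N$. For these $l$ call the steps $2l$, $2l+1$ a *round*. A round is *straight* if $j_{2l}=j_{2l+1}=0$, *diagonal* if both numbers are nonzero, and *mixed* otherwise. Since $|i_k|=1$, the axis of $n_k$ is horizontal when $j_k=0$ and vertical when $j_k\ne0$.

*Horizontal motion.* Up to $O(\delta^3)$, the difference $\Delta_{l+1}-\Delta_l$ is $-\gamma$ times the sum of the two horizontal offsets in the round.

In a straight round the terms containing $\sigma$ cancel. By (4.4), the second step has $\tau=1$. The first has $\tau=1$ if $\Delta_l\ge\delta$, and $\tau=-3$ if $\Delta_l\le-\delta$. The sum of the offsets is therefore $\pm2\delta$, and it has the sign of $\Delta_l$ when $|\Delta_l|\ge\delta$. In a diagonal round both horizontal offsets vanish. Consequently, with an absolute constant $C$,

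$$(4.6)\qquad|\Delta_{l+1}|\le\max\bigl(|\Delta_l|+c_l,\,4\delta\bigr),\qquad c_l=\begin{cases}-\delta&\text{in a straight round,}\\ C\delta^3&\text{in a diagonal round,}\\ C\delta&\text{in a mixed round.}\end{cases}$$

It remains to show that straight rounds prevail.

*Vertical motion.* We have $u'_{k+1}=(u'_k-j_k)-2\beta j_k+O(\delta)$. By (4.3) and the initial condition,

$$(4.7)\qquad|u'_k|\le\tfrac12+2\beta+O(\delta).$$

If $j_k=1$, it follows that $u'_{k+1}\le-\frac12+O(\delta)$, so $j_{k+1}\ne1$. Similarly, $-1$ cannot occur twice in succession. Hence the terms containing $\sigma$ in the two vertical offsets of a round add up to $0$ or $\pm10\delta$.

Regard $u'_k$ as a point of the circle $\mathbf R/\gamma\mathbf Z$. In one round it moves by

$$\gamma\,(2h_*-\text{sum of the two vertical offsets})+O(\delta^3).$$

The term containing $\sigma$ in $2h_*$ is $\pm20\delta$, with a fixed sign. All the terms containing $\tau$ together contribute at most $8\delta$ to the bracket in absolute value. So $u'_{2l}$ moves round the circle in a fixed direction, by steps of length between $\delta$ and $40\delta$.

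The circle consists of the arcs $A=[-\frac12,\frac12]$ and $A'=[\frac12,\frac12+2\beta]$. By (4.3) and (4.7), $u'_k$ is within $O(\delta)$ of $A$ if $j_k=0$, and within $O(\delta)$ of $A'$ otherwise. On the circle, $u'_{2l+1}$ is within $O(\delta)$ of $u'_{2l}$. Thus a round is straight unless $u'_{2l}$ is within $O(\delta)$ of $A'$. It can be mixed only if $u'_{2l}$ is within $O(\delta)$ of an endpoint of $A$.

Divide any sequence of consecutive rounds into shortest pieces making a full turn, followed by a remainder. Each piece, including the remainder, has at most $2/\delta$ rounds, of which $O(1)$ are mixed. A full turn has at least $1/(50\delta)$ straight rounds. The sum of the $c_l$ over a full turn is therefore at most $-\frac1{50}+O(\delta)<0$. Over the remainder it is at most $O(\delta)$.

Iterating (4.6) now gives $|\Delta_{L+1}|=O(\delta)$, with a constant independent of $L$. For small $\delta$ this proves (4.5). ∎

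## 5. Proof of the divergence theorem

In this section $\omega(t)/t\to\infty$ as $t\to0$. This assumption is used only through the following fact.

(5.1) *If elementary functionals and their gradients tend uniformly to zero, while their second derivatives stay uniformly bounded, then the functionals tend to zero in $\mathscr V_\omega$.*

Indeed, let the gradient be bounded by $\nu$ and the second derivative by $M$. For every $t_0>0$, the last term of the norm is at most

$$\max\Bigl(M\sup_{t\le t_0}\frac{t}{\omega(t)},\ \frac{2\nu}{\omega(t_0)}\Bigr).$$

Choose first $t_0$ and then $\nu$ small.

(5.2) PROPOSITION. *Let $\ell(x)=\pm(x^i-c)$ and $R\ge1$. For every $V$ in an open dense subset of $\mathscr V_\omega$ there are $m$ and $\mu>0$ with the following property. If $\|p\|\le R$, $1/R\le\varrho\le R$, and $x_0,\dots,x_N$, $N\ge1$, is a run such that*

$$\|x_k\|\le R\quad(0\le k\le N),\qquad \ell(x_0)\ge0,\qquad\ell(x_k)<0\quad(1\le k\le N),$$

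*then $\|\Pi_m(x_N-p)\|\ge\mu$.*

*Proof.* Let $V_0$ be elementary. We add to it three terms of arbitrarily small norm, and show that every $V$ close enough to the sum has the property.

Fix smooth functions $\chi,\psi\colon\mathbf R\to[0,1]$. Let $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\psi=1$ on $[-3R,3R]$ and $\psi=0$ outside $[-4R,4R]$.

*First term: a ridge.* Put $M=\pi^2(\sup\|\nabla^2V_0\|+R)$ and

$$V_1=V_0+Ms^2\cos(\ell/s).$$

By (5.1) the added term is small for small $s>0$. Fix such an $s$.

Every point $x$ of a run for $(V,p,\varrho)$ satisfies

$$V(x+h)+V(x-h)-2V(x)+\varrho\|h\|^2\ge0\quad\forall h\in H .$$

Take $h$ of length $\pi s$ along the $i$-th axis. If $|\ell(x)|\le s$ and $\varrho\le R$, the left side for $V=V_1$ is at most $Ms^2-4Ms^2\cos1<-Ms^2$. Hence no point of a run has $|\ell(x)|\le s$, provided that

$$\sup|V-V_1|<Ms^2/4 .$$

All further changes will be kept within this bound. With $g=\chi(\ell/s)$, the runs in the proposition then satisfy $g(x_0)=1$ and $g(x_k)=0$ for $1\le k\le N$.

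*Second term: a clock.* Let $t$ be a coordinate not used so far. For a small $\kappa\in(0,\frac1{10R}]$ put

$$V_2=V_1+\kappa\,\psi(t)\bigl(\tfrac12t^2+3R\,g(x)\,t\bigr).$$

Fix $\kappa$ and write $q_0=\kappa/(R+\kappa)$.

*Third term: the traps.* Choose a small $\beta\le\frac1{100}$ such that, with $\gamma=1+2\beta$ and $b=1-1/\gamma$, we have $3b\le q_0^5$. Take $U$ and $\varepsilon$ from Lemma (4.1). Choose a finite set $\mathscr R\subset[1/R,R]$ such that each $\varrho\in[1/R,R]$ has some $\varrho'\in\mathscr R$ with $|\varrho'/\varrho-1|\le\varepsilon/2$.

The last parameter is a small $\theta>0$. Put $d=\theta^4$. From here on, the constants in $O(\cdot)$ may depend on all previous choices, but not on $\theta$ or on the run.

For each $\varrho'\in\mathscr R$ and each integer $j$ with $|j|\le R/\theta$, take a pair of unused coordinates $z_{\varrho'j}\in\mathbf R^2$. Let $z$ be the vector of all these coordinates, and let $g_j(t)=\chi(t/\theta-j)$. Put $V_3=V_2+Z_1+Z_2$, where

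$$Z_1=-\tfrac12b\,\psi(\|z\|)\sum_{\varrho',j}\varrho'\,|z_{\varrho'j}|^2,$$

$$Z_2=\psi(\|z\|)\sum_{\varrho',j}\varrho'\Bigl[g_j(t)\,d\,\langle f,z_{\varrho'j}\rangle+(1-g_j(t))\,\frac{d^2}{\gamma}\,U(z_{\varrho'j}/d)\Bigr].$$

The functional $Z_1$ and its first two derivatives are bounded by $b$ times a constant depending only on $R$ and $\psi$, whatever the number of coordinates. So $\|Z_1\|_\omega$ is small when $\beta$ is.

There are $O(1/\theta)$ summands in $Z_2$. Each has value $O(d)$ and gradient $O(d/\theta)$. Its second derivative is $O(d/\theta^2)$, apart from the term containing $\nabla^2U$. The latter terms are bounded and act in mutually orthogonal planes. Hence

$$Z_2=O(\theta^3),\qquad\nabla Z_2=O(\theta^2),\qquad\nabla^2Z_2=O(1).$$

By (5.1), $\|Z_2\|_\omega\to0$ as $\theta\to0$.

We show that, for small $\theta$, every $V$ with $\|V-V_3\|_\omega<\theta^5$ has the required property. We take $\mu=\varepsilon d$, and $m$ so large that $\Pi_m$ includes all the coordinates used. Consider a run as in the statement.

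*Motion of the clock.* Put $T_k=t(x_k)-t(p)$ and $q=\kappa/(\varrho+\kappa)\in[q_0,\frac1{10}]$. On the ball of radius $R$,

$$\partial_tV=\kappa(t+3Rg)+O(\theta^2).$$

By (2.5),

$$T_1=q(T_0+3R)+O(\theta^2),\qquad T_k=qT_{k-1}+O(\theta^2)\quad(k\ge2).$$

Put $a=T_0+3R\in[R,5R]$. For small $\theta$ it follows that

$$|T_k-aq^k|\le\theta\qquad(1\le k\le N).$$

Let $l$ be the largest integer with $aq^l\ge10\theta$. Then

$$(5.3)\qquad q_0^{\,l+1}<10\theta ,$$

and in particular $l\ge2$ for small $\theta$. If $N\le l$, then $T_N\ge9\theta\ge\mu$ and we are done.

Suppose that $N>l$. We have $T_k\ge aq^l-\theta$ for $1\le k\le l$, and $T_k\le aq^l/10+\theta$ for $k>l$. These bounds differ by at least $7\theta$. Hence there is an integer $j$ with $t(x_k)\ge(j+1)\theta$ in the first range and $t(x_k)\le j\theta$ in the second. Since both ranges are nonempty, $|j|\le R/\theta$. Thus

$$g_j(t(x_k))=1\quad(1\le k\le l),\qquad g_j(t(x_k))=0\quad(l<k\le N).$$

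Choose $\varrho'\in\mathscr R$ such that $\alpha=\varrho'/\varrho$ satisfies $|\alpha-1|\le\varepsilon/2$. A bar will denote the component of a vector in the plane $z_{\varrho'j}$.

*Entrance to the trap.* For $1\le k\le l$, formula (2.5) gives

$$(5.4)\qquad\bar\eta_{k+1}=\varrho'(b\bar x_k-df)+O(\theta^5).$$

For $2\le k\le l$ we obtain $\bar x_k-\bar p=\alpha b(\bar x_k-\bar x_{k-1})+O(\theta^5)$, and therefore

$$|\bar x_k-\bar p|\le3b\,|\bar x_{k-1}-\bar p|+O(\theta^5).$$

Since $|\bar x_1-\bar p|\le2R$ and $3b\le q_0^5$, inequality (5.3) yields $\bar x_l-\bar p=O(\theta^5)$.

For $k>l$ define

$$\zeta=\bar p/d,\qquad\xi_k=\bar x_k/d,\qquad w_k=\zeta+\frac{\gamma}{\varrho d}\,(\varrho'b\,\bar p-\bar\eta_k).$$

The multiplier update gives $w_{k+1}=w_k-\gamma(\xi_k-\zeta)$. By (5.4), $w_{l+1}=\zeta+\gamma\alpha f+O(\theta)$. Hence $|w_{l+1}-\zeta-\gamma f|\le\varepsilon$ for small $\theta$.

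*Motion in the trap.* Let $k>l$. Replace the component $\bar x_k$ of $x_k$ by $d\xi$, keeping all other coordinates fixed. Allow those $\xi$ for which the resulting point has $\|z\|\le3R$. They include $\xi_k$ and the disc $|\xi-\zeta|\le3$.

On this set $\xi_k$ minimizes the functional of (2.3). After multiplication by $\gamma/(\varrho d^2)$, that functional equals, up to a constant,

$$U(\xi)+\tfrac12|\xi-w_k|^2+r_k(\xi),$$

where

$$r_k(\xi)=(\alpha-1)\bigl(U(\xi)-\beta|\xi-\zeta|^2\bigr)+O(\theta)\,|\xi-\zeta| .$$

The last term comes from $V-V_3$, whose Lipschitz constant is less than $\theta^5=\theta d$. For small $\theta$ we have $|r_k(\xi)|\le\varepsilon(1+|\xi-\zeta|^2)$.

Lemma (4.1), applied from the index $l+1$ on, gives $|\xi_N-\zeta|\ge\varepsilon$. Thus $|\bar x_N-\bar p|\ge\varepsilon d=\mu$. ∎

*Proof of Theorem* (3.1 ii). For each $R$, the set of $V$ with $\inf_{\|x\|\le R}\|\nabla V(x)\|>0$ is open. It is also dense: add to an elementary functional a small multiple of $\arctan t$, where $t$ is an unused coordinate.

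Intersect these sets and those of Proposition (5.2) over all positive integers $R$ and $i$, all rational $c$, and both signs. The intersection is residual. Let $V$ belong to it. Then $\eta(p)\ne0$ for all $p$.

Consider an infinite run with $x_0\ne p$. It is bounded by (2.5). Choose an integer $R$ bounding $\|p\|$, $\varrho$, $1/\varrho$ and all $\|x_k\|$. Choose $\ell$ from the countable family so that $\ell(x_0)>0>\ell(p)$. Let $m\ge i$ and $\mu$ be given by Proposition (5.2).

Fix $N$. If $\ell(x_N)\ge0$, then $\|\Pi_m(x_N-p)\|\ge|\ell(p)|$. Otherwise let $K<N$ be the last index with $\ell(x_K)\ge0$. Proposition (5.2), applied to the run $x_K,\dots,x_N$, gives $\|\Pi_m(x_N-p)\|\ge\mu$. ∎

## 6. Increased coefficients and smooth data

Practical algorithms, following Powell [9], multiply $\varrho$ by a fixed factor greater than one whenever the constraint violation has not decreased by a fixed proportion. For the problems above this rule always drives $\varrho$ to infinity, unless the method starts at the true multiplier.

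(6.1) COROLLARY. *Let $V$ be as in* (3.1 ii). *Suppose that step $k$ of* (2.3) *uses a coefficient $\varrho_k>0$, where $\{\varrho_k\}$ is nondecreasing and eventually constant. If $\eta_0\ne\eta(p)$, then $\inf_k\|x_k-p\|>0$.*

*Proof.* Add $\frac12(\varrho_{k+1}-\varrho_k)\|x-x_k\|^2$ to the functional minimized by $x_k$. This shows that $x_k,x_{k+1}$ begin a run with the constant coefficient $\varrho_{k+1}$ and initial multiplier $\eta_{k+1}-\varrho_{k+1}(x_k-p)$. By (3.1 ii), $x_k\ne p$ implies $x_{k+1}\ne p$. So no $x_k$ equals $p$, and (3.1 ii) applies to the tail on which $\varrho_k$ is constant. ∎

Smoothness of the data does not prevent divergence either, if the constraint may be nonlinear. The construction below adapts the smooth surjections of Bates [1]. Weak lower semicontinuity of the data and uniqueness of the Lagrange multipliers are not asserted here.

(6.2) COROLLARY. *Each $V$ as in* (3.1 ii) *is the optimal value of a problem* (2.1) *with $D=\{0\}$, $E$ separable, and $Q$, $P$ of class $C^\infty$. This problem has a solution for every $p$, and all its functionals $\Phi(\cdot,\varrho,v)$, $\varrho>0$, attain their minima. For every $p$, $\varrho>0$ and $\eta_0\ne-\nabla V(p)$, the method* (2.2) *satisfies $\inf_k\|P(y_k)-p\|>0$.*

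*Proof.* By (2.4) and (3.1 ii), it suffices to construct smooth $Q,P$ such that $Q\ge V\circ P$, with equality at some point of each set $P^{-1}(p)$.

Let $u$ range over the nonempty finite sequences of positive integers. Write $k$ for the length of $u$, and $u'$ for $u$ without its last term. Put $r_k=10^{-k^2}$ and $L=\sup\|\nabla V\|$.

Choose points $p_u$ so that those of length one are dense in $H$, and the points of the immediate extensions of $u$ form a dense subset of the ball $B(p_u,r_k)$. Put

$$q_u=V(p_u)+Lr_k,\qquad p_\emptyset=0,\qquad q_\emptyset=\sup V.$$

Let $E$ have an orthonormal basis $\{e_u\}$, and set $c_\emptyset=0$, $c_u=c_{u'}+10^{-k}e_u$. Take smooth $A,B\colon\mathbf R\to[0,1]$ such that $A=1$ below $0.4$, $A=0$ above $0.5$, $B=1$ below $0.2$, and $B=0$ above $0.3$. Define

$$P(y)=\sum_uA(10^k\|y-c_u\|)(p_u-p_{u'}),\qquad Q(y)=q_\emptyset+\sum_uB(10^k\|y-c_u\|)(q_u-q_{u'}).$$

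For each $k$ the supports are uniformly separated. For $k\ge2$, the $j$-th derivatives of the terms of length $k$ are $O(10^{jk}r_{k-1})$, which is summable in $k$. Hence $P$ and $Q$ are smooth.

The supports belonging to the extensions of $u$ lie where both cutoff functions of $u$ equal one. So the sequences whose supports contain a given $y$ form a branch. If the branch is empty, $Q(y)=\sup V$.

If the branch ends at $u$, there are two cases. Either $P(y)$ lies on the segment $[p_{u'},p_u]$ and $Q(y)=q_{u'}$, or $P(y)=p_u$ and $Q(y)$ lies between $q_{u'}$ and $q_u$. In both cases $Q(y)\ge V(P(y))$.

Each infinite branch belongs to the point $y=\lim c_u$, where $P(y)=\lim p_u$ and $Q(y)=V(P(y))$. Every $p\in H$ is such a limit. ∎

Two elementary remarks indicate the scope of Theorem (3.1 ii).

First, its functionals are not coercive, but coercivity would not restore convergence on a dense set. Suppose that $\|V\|_\omega\le1$ and $R\geq1$. All runs with $\|p\|\le R$, $\|\eta_0\|\le R$ and $\varrho\ge1/R$ stay in the ball of radius $3R^2$. Adding to $V$ the squared distance from this ball makes it coercive and leaves these runs unchanged.

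Secondly, the full multiplier step is essential. At a point $p$ satisfying (3.3), comparing $x_k$ with $p$ gives

$$\langle\eta_k-\eta(p),x_k-p\rangle\le-\tfrac12(\varrho-r)\|x_k-p\|^2 .$$

The shortened update $\eta_{k+1}=\eta_k+\tau(x_k-p)$, with $0<\tau<\varrho-r$, therefore decreases $\|\eta_k-\eta(p)\|^2$ by at least $\tau(\varrho-r-\tau)\|x_k-p\|^2$. By this standard argument it gives $x_k\to p$.

## 7. Conclusions

The classical shifted penalty method, with a constant coefficient and exact global minimization, has been studied for constraints in an infinite-dimensional separable Hilbert space. In the spaces $\mathscr V_\omega$ of optimal value functions there is a dichotomy. If the modulus $\omega$ forces the multiplier to be Lipschitz, the method converges from every start once the coefficient is large. For any weaker concave modulus and a generic value function, it fails for all right-hand sides, all coefficients and all initial multipliers other than the true one.

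Thus the Lipschitz assumption of [14] cannot be replaced by any weaker modulus, and the density theorem for multipliers has no general counterpart for convergence of the method. The proof uses new coordinates at each stage, and it makes no assertion about finitely many constraints or about local minimization of the penalty functional.
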